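# The Price of Adapting to Relative Entropy in Linear MDPs with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic linear MDPs with known dynamics and bandit feedback, with $d$ features, $K$ actions, and $T$ episodes of length $H$. Neu and Olkhovskaya bound the regret by a quantity of order $\eta dHT+D/\eta$, where $\eta$ is a learning rate and $D$ is the relative entropy between the optimal and the uniform occupancy measure. Tuning $\eta$ to $D$ gives $\sqrt{dHTD}$. We prove that no algorithm attains this rate without knowing $D$, even for stochastic rewards. When $\mathrm{poly}(dH)\le K\le e^d$, $T\ge d^3H$ and $D\gtrsim\log(dH)$, the best possible guarantees are, up to universal constants, exactly the functions $\eta dHT+\min\{D,H\log K\}/\eta$. For stochastic linear bandits, our construction raises the lower bound on the product of best-case and worst-case regret from $\Omega(dT)$ to $\Omega(d^2T)$.

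## 1 Introduction

We consider a learner that acts for $T$ episodes in a known Markov decision process (MDP) and sees only the rewards it collects. The state space may be huge, but the rewards and transitions are linear in $d$ known features. A natural measure of difficulty is the relative entropy $D=D(\mu^*\|\mu_0)$ between the occupancy measures of the optimal and the uniform policy. We ask how the regret can depend on this quantity.

The question comes from the analysis of Online Q-REPS by Neu and Olkhovskaya [21]. The leading terms of their bound have order $\eta dHT+D/\eta$. Their explicit choice of $\eta$ gives $\sqrt{dHT}\,(1+D)$, and they summarize the result as $O(\sqrt{dHTD})$. The second form corresponds to tuning $\eta$ to $D$, which depends on the unknown rewards. In prediction with expert advice, such tuning is unnecessary: a single algorithm has regret $O(\sqrt{T(1+D)})$ against all comparators [5, 22]. One might hope for the same here.

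Our main result rules this out. Let $R(D)$ be a learner's worst regret over stochastic problems of relative entropy at most $D$. We construct linear MDPs in which every learner satisfies
$$\bigl(R(1)+d^2H\bigr)\,R(D)=\Omega(dHTD),$$
for any $D$ from order $\log(dH)$ up to $H\min\{d,\log K\}$. The trade-off $\eta dHT+D/\eta$ is therefore unavoidable in this range. A matching upper bound shows that, for $K\le e^d$, the only further improvement is to truncate $D$ at $H\log K$. In particular, the square-root rate must be inflated by a factor $\Theta((H\log K)^{1/4})$.

Work following [21] has concentrated on weakening its assumptions. Luo et al. [19] and Dai et al. [9] treat linear action-value functions with a simulator, and the latter obtain $\sqrt T$ regret without an exploratory policy. For unknown dynamics, Liu et al. [18] obtain $\sqrt T$ regret, and this has recently been achieved efficiently [17]. These are worst-case guarantees and do not address adaptation to $D$.

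Closer to our question is the literature on favoring some comparators over others. Lattimore [15] showed that, in $K$-armed bandits, the regret against a favored arm times the worst-case regret is $\Omega(KT)$. For linear bandits, Zhu and Nowak [26] and Cutkosky et al. [8] prove product bounds of $\Omega(dT)$, and [8] matches this up to logarithms on the Euclidean ball. These bounds are compatible with a guarantee of $\sqrt{dT(1+D)}$. In an MDP they can be amplified to $dH^2T$ by paying the same random reward at every step. Our bound reaches $d^2H^2T$, with independent rewards.

Marinov and Zimmert [20] obtain a trade-off that grows with the log-cardinality of a policy class in contextual bandits. Their sharp bounds require either an adaptive adversary or a learner that picks its policy before seeing the context, and they contain no factor for the feature dimension. A related question is whether the optimal value can be estimated faster than a good policy can be learned. This is sometimes possible [14], while Lee et al. [16] give a general lower bound of $\Omega(d/\epsilon^2)$ samples. With many actions, we raise this to $\Omega(d^2/\epsilon^2)$.

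Like [15, 20], we make the learner pay for testing whether a safe option is optimal. The new ingredient is a linear bandit for which this test is as hard as learning the whole parameter. Its actions are the incident point–line pairs of a finite plane. The proof combines the product-likelihood argument behind two-source extractors [6], the spectral bound for incidence graphs [24], and a mixture bound on Shtarkov sums [23] in the style of [12]. The advantage of any test is exponentially small, so we can combine many copies of this bandit without losing a logarithm.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|z\|_A^2=z^\top Az$. Logarithms are natural unless a base is shown, and $\mathrm{TV}$ denotes total variation distance. Throughout,
$$\tau=\frac1{16dH},\qquad \Lambda=\lceil\log_2(16dH)\rceil,\qquad L=\min\{d,\log K\}.$$

## 2 Preliminaries

The state space is a union of finite layers $\mathcal X_1,\dots,\mathcal X_H$, of which the first and last are singletons. The action set $\mathcal A$ has $K$ elements, and the kernel $P$ moves from each layer to the next. Unreachable states are discarded.

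Before episode $t$, the environment fixes reward functions $r_{t,h}:\mathcal X_h\times\mathcal A\to[0,1]$. The learner generates a trajectory $(X_{t,h},A_{t,h})_{h\le H}$ and observes the rewards along it. It knows $T$, $P$ and the features in the following assumption [11, 21].

**Assumption 1 (Linear MDP).** There are features $\varphi(x,a)\in\mathbb R^d$ and maps $\psi_h$ such that $P(x'|x,a)=\langle\psi_h(x'),\varphi(x,a)\rangle$ for $x\in\mathcal X_h$. Each reward function has the form $r_{t,h}=\langle\theta_{t,h},\varphi\rangle$.

The occupancy measure $\mu=(\mu_h)_{h\le H}$ of a policy lists the laws of its state-action pairs. These measures form a convex set $\mathcal U$. Let $\mu_0$ be the occupancy measure of the uniform policy, and let $D(\mu\|\mu')=\sum_h\mathrm{KL}(\mu_h\|\mu'_h)$. The regret is
$$\mathfrak R_T(\mu^*)=\mathbb E\sum_{t,h}\bigl(\langle\mu^*_h,r_{t,h}\rangle-r_{t,h}(X_{t,h},A_{t,h})\bigr),\qquad \mathfrak R_T=\max_{\mu^*\in\mathcal U}\mathfrak R_T(\mu^*).$$

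An environment is *stochastic* if all the $r_{t,h}$ are independent and their laws do not depend on $t$. For such an environment, let $D^*$ be the smallest value of $D(\mu^*\|\mu_0)$ over optimal occupancy measures. For a given MDP and learner, define
$$R(D)=\sup\{\mathfrak R_T:\ \text{the environment is stochastic and }D^*\le D\}.$$

A nondecreasing function $f:[0,\infty)\to[0,\infty)$ is *attainable* for $(d,H,K,T)$ if every linear MDP with these parameters has a learner with $R(D)\le f(D)$ for all $D$. This requires less than an adversarial guarantee, which makes our lower bounds stronger. Learners may randomize and may adapt within an episode.

## 3 Construction and main results

We first describe an MDP assembled from copies of a small decision problem, and then the small problem itself.

### 3.1 The hard MDP

A *block* is a layered MDP with one initial state. A *play* is one pass through it. Its *value* in a stochastic environment is the largest expected reward of a play.

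**Definition 1.** A block is *$(\kappa,n_0)$-hard* if $e^{-n_0/6}\le\tau$ and the following holds for every real $n\ge n_0$, with $\epsilon=\kappa/\sqrt n$. There are a number $v$ and finitely supported priors $\nu_0,\nu_1$ over stochastic environments such that:

- **(H1)** Under $\nu_1$, the block is always *high*: its value is at least $v+\epsilon$. Under $\nu_0$, with probability at least $1-\tau$, it is *low*: its value is at most $v-\epsilon$.
- **(H2)** For every test that makes at most $n$ plays, the acceptance probabilities under $\nu_0$ and $\nu_1$ differ by at most $\tau$.

The hard MDP has integer parameters $s,\ell,b$ and consists of $s$ consecutive *segments*. Each segment starts from a single state with a reward-free *gate*, at which the learner's actions select one of two branches of equal length.

- The *risky branch* has $\ell$ stages. Each stage contains $b$ copies of the block, each with its own environment. The learner is sent to a uniformly random copy and plays it.
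- The *safe branch* has one state per layer. It pays a deterministic total of $\ell v$, spread evenly over its layers.

Both branches lead to the start of the next segment. After the last segment, reward-free singleton layers fill the horizon. The dynamics do not depend on $n$.

### 3.2 The incidence block

Let $m\ge16\Lambda$ be a multiple of four, and put $q=2^{m/4}$. Identify the field $\mathbb F_q$ with $\{\pm1\}^{m/4}$ by any bijection, and define
$$\mathcal C=\{(\alpha,\beta,\gamma,\delta)\in\mathbb F_q^4:\ \beta+\delta=\alpha\gamma\}\subset\{\pm1\}^m .$$
This set has $q^3$ elements. The *incidence block* has a single state, in which the learner chooses $u\in\mathcal C$.

Given $n\ge m^2$, set $\Delta=2^{-9}m/\sqrt n$. The environments are indexed by $w\in\{\pm1\}^m$. In each episode, draw $I$ uniformly from $[m]$ and then a sign $\xi$ with mean $2\Delta w_I$. The reward of $u$ is $(1+\xi u_I)/2$. This device, familiar from [10], makes the reward an affine function of $u$ with values in $\{0,1\}$ and mean
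$$\frac12+\frac{\Delta}{m}\langle u,w\rangle. \tag{1}$$
The prior $\nu_0$ is uniform on $\{\pm1\}^m$, and $\nu_1$ is uniform on $\mathcal C$.

### 3.3 The regret bounds

**Theorem 1.** *Suppose that $H\ge3$, $L\ge32\Lambda$ and $T\ge d^2$. For every $D\in[48\Lambda,HL]$, there is an MDP satisfying Assumption 1 in which every learner has*
$$\bigl(R(1)+d^2H\bigr)\,R(D)\ \ge\ 2^{-45}\,dHTD .$$

The following counterpart is a variant of the bound in [21]. It needs no eigenvalue condition and allows every learning rate. Its proof, in Appendix B, combines known techniques.

**Theorem 2.** *Let $H\ge2$ and $\eta>0$. Every MDP satisfying Assumption 1 has a learner such that, for all adaptive adversaries and all $\mu^*\in\mathcal U$,*
$$\mathfrak R_T(\mu^*)\le 6\eta dHT+\frac1\eta\min\bigl\{2+D(\mu^*\|\mu_0),\ H\log(dHK)\bigr\}.$$

Together, the theorems characterize the attainable guarantees. Write
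$$f_\eta(D)=\eta dHT+\frac{\min\{1+D,\ H\log K\}}{\eta}.$$

**Corollary 1.** *Suppose that $H\ge3$, $32\Lambda\le\log K\le d$ and $T\ge d^3H$. The following hold with universal constants.*

1. *The function $6f_\eta$ is attainable for every $\eta>0$.*
2. *For every attainable $f$, there is $\eta>0$ such that $f(D)\ge cf_\eta(D)$ for all $D\ge48\Lambda$.*
3. *For $\alpha\in[0,1]$, the infimum of those $\rho$ for which $\rho\sqrt{dHT}\,(1+D)^\alpha$ is attainable is $\Theta\bigl((H\log K)^{(1-\alpha)/2}\bigr)$.*

Thus the linear dependence on $D$ in the explicit bound of [21] cannot be replaced by any smaller power without a polynomial loss.

### 3.4 Two special cases

A single block already gives new bounds for linear bandits.

**Corollary 2.** *For all sufficiently large $d$, there is a set of at most $2^d$ unit vectors in $\mathbb R^d$ with a distinguished action $a_0$ and the following properties. Consider stochastic linear bandits on this set with rewards in $[0,1]$ and parameter norm at most one.*

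1. *If $T\ge d^2$ and a learner has regret at most $B$ whenever $a_0$ is optimal, then its worst-case regret is $\Omega(d^2T/(B+d^2))$.*
2. *For $\epsilon\le2^{-15}$, estimating the optimal mean reward with error below $\epsilon$, with probability $2/3$ on every instance, requires a budget of $\Omega(d^2/\epsilon^2)$ pulls.*

On the full ball, a correct hint $a_0$ can reduce the regret to $\widetilde O(\sqrt T)$ while the worst case stays at $\widetilde O(d\sqrt T)$ [8]. On our subset of the sphere, a learner with worst-case regret $O(d\sqrt T)$ gains at most a constant factor from a correct hint, once $T/d^2$ is large.

A polynomial price also appears with only two actions.

**Theorem 3.** *Suppose that $d\ge6$, $T\ge dH$ and $3\Lambda^2\le D\le H$. There is a tabular MDP with two actions and at most $d$ state-action pairs per layer in which every learner has*
$$\bigl(R(1)+dH\bigr)\,R(D)\ \ge\ 2^{-21}\,dHTD/\Lambda^3 .$$

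## 4 Analysis

We now prove Theorem 1. We show that the incidence block is hard, convert hardness into regret, and compute the relevant relative entropies. Proofs not given here are in Appendix A.

Fix $n\ge m^2$ and split vectors into halves, $w=(w',w'')$ and $u=(u',u'')$. To prove (H2), we give the test stronger feedback. A play of $u$ now returns two independent bits with means
$$\frac12+\frac{2\Delta}m\langle u',w'\rangle\qquad\text{and}\qquad\frac12+\frac{2\Delta}m\langle u'',w''\rangle. \tag{2}$$
Choosing one of them with a fair coin reproduces (1).

By conditioning on the test's randomness and adding dummy plays, we may assume that it is deterministic and plays exactly $\lfloor n\rfloor$ times. Let $p_w(y)$ be the probability of the feedback sequence $y$. Since $y$ determines all the actions, the likelihood factors as
$$p_w(y)=F_y(w')\,G_y(w''), \tag{3}$$
even though the test is adaptive. The first lemma says that product functions have nearly the same mean under the two priors, unless they are very concentrated.

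**Lemma 1.** *If $\Phi(w)=F(w')G(w'')$, then $|\mathbb E_{\nu_1}\Phi-\mathbb E_{\nu_0}\Phi|\le q^{-1/2}(\mathbb E_{\nu_0}\Phi^2)^{1/2}$.*

The second limits how concentrated the likelihoods can be.

**Lemma 2.** *Every such test satisfies $\sum_y\max_{w\in\{\pm1\}^m}p_w(y)\le\sqrt q$.*

**Lemma 3.** *The incidence block is $(2^{-15}m,\ m^2)$-hard.*

*Proof.* Since $m\ge16\Lambda$, we have $e^{-m^2/6}\le q^{-1/4}\le\tau$. Here $\epsilon=\Delta/64$, and we take $v=\frac12+\Delta-\epsilon$.

If $w\in\mathcal C$, the value is $v+\epsilon$. If $w$ is at Hamming distance at least $m/64$ from $\mathcal C$, the value is at most $\frac12+\Delta-\Delta/32=v-\epsilon$. The binary entropy of $1/64$ is below $1/8$, so a Hamming ball of radius $m/64$ has at most $2^{m/8}=\sqrt q$ points. A uniform $w$ therefore fails to be low with probability at most $q^3\sqrt q/q^4\le\tau$. This proves (H1).

For (H2), apply Lemma 1 to (3), followed by Cauchy–Schwarz and Lemma 2:
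$$
\begin{aligned}
\sum_y\bigl|\mathbb E_{\nu_1}p_w(y)-\mathbb E_{\nu_0}p_w(y)\bigr|
&\le q^{-1/2}\sum_y\sqrt{\mathbb E_{\nu_0}p_w(y)\cdot\max_wp_w(y)}\\
&\le q^{-1/2}\Bigl(\sum_y\max_wp_w(y)\Bigr)^{1/2}\le q^{-1/4}\le\tau.\qquad\blacksquare
\end{aligned}
$$

Now consider the environments of the hard MDP obtained from some $n\ge n_0$ and from block environments in the supports of the priors. Such an environment has *type 0* if all blocks are low. It has *type 1* if all blocks of one segment are high and all other blocks are low. Let $R_0$ be the learner's worst regret over type 0, and $R_1$ its worst regret over both types.

**Lemma 4.** *If the block is $(\kappa,n_0)$-hard, $s\ell b\le dH$ and $T\ge bn_0$, then every learner satisfies*
$$\bigl(R_0+s\ell b\kappa\sqrt{n_0}\bigr)\,R_1\ \ge\ \frac{s\ell^2b\kappa^2\,T}{64}.$$

It remains to instantiate this lemma.

**The parameters.** Start from $(\ell,m)=(1,16\Lambda)$. Increase $\ell$ in steps of one up to $H-2$, and then increase $m$ in steps of four while $m\le L/2$. The product $\ell m$ at most doubles at each step and ends at or above $HL/12$. The last pair with $3\ell m\le D$ thus has $\ell m\ge D/12$. Use this pair, with
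$$b=\Bigl\lfloor\frac{d-2}m\Bigr\rfloor,\qquad s=\Bigl\lfloor\frac{H-1}{\ell+1}\Bigr\rfloor .$$
Then $d/4\le bm\le d$ and $H/6\le s\ell\le H$. Also $K\ge e^{2m}\ge q^4$ and $q\ge8H$.

Each gate is one state, at which $\lceil K/(4H)\rceil$ actions select the risky branch. The uniform policy enters this branch with probability $p\in[\frac1{4H},\frac1{2H}]$. Within a block, action $a$ stands for $u(a)\in\mathcal C$. We choose this map so that each element of $\mathcal C$ has at least $\lfloor K/q^3\rfloor\ge K/(2q^3)$ preimages.

**The features.** At a gate, use the constant $1$ and the indicator of a risky action. In a branch layer, give the safe state the features $(1,1,0)$, and give action $a$ in copy $j$ the features $(1,0,e_j\otimes u(a))$. This uses $2+bm\le d$ coordinates. The transitions are linear in the first two coordinates, and all reward functions are linear, so Assumption 1 holds.

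The eigenvalue assumption of [21] can also be met. Since $K\ge d$, we can enlarge each layer's feature span to dimension $d$ and choose a basis that is orthonormal in $L^2(\mu_{0,h})$ and starts with the constant function.

**The relative entropies.** In a type 0 environment, it is optimal to choose uniformly among the safe actions at each gate, and uniformly elsewhere. Each layer then contributes at most $-\log(1-p)\le1/H$, so $D^*\le1$.

In a type 1 environment, modify this policy in the high segment. Choose uniformly among the risky actions at the gate, and uniformly among the preimages of a best $u$ in each block. The resulting policy is optimal. In the $\ell+1$ affected layers, its density with respect to $\mu_0$ is at most $4H\cdot2q^3\le2^m$. Hence $D^*\le1+(\ell+1)m\le3\ell m\le D$.

It follows that $R_0\le R(1)$ and $R_1\le R(D)$. We also have $bn_0=bm^2\le d^2\le T$ and $s\ell b\kappa\sqrt{n_0}\le d^2H$. Lemmas 3 and 4 now give
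$$\bigl(R(1)+d^2H\bigr)R(D)\ \ge\ 2^{-36}(s\ell)(bm)(\ell m)\,T\ \ge\ \frac{2^{-36}}{288}\,dHTD,$$
which proves Theorem 1. $\blacksquare$

## 5 Discussion

The learning rate in the bound of [21] represents a choice that every algorithm must make. Small regret on problems close to the uniform policy forces large regret on distant ones, at the exchange rate given by $\eta dHT+D/\eta$. The obstruction needs only independent rewards and transition matrices of rank two. It arises because deciding whether anything beats the safe policy can take as many samples as learning the best policy.

Our characterization is sharp up to constants in the range of Corollary 1, and we have not optimized these constants. With two actions, Theorem 3 leaves a factor of $\log^3(dH)$. We also leave open the exact frontier for $D\ll\log(dH)$ and the exact truncation level for $K>e^d$. Finally, the learner of Theorem 2 optimizes over all occupancy measures, and we make no claim that it is efficient in large state spaces.

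The contrast with the Euclidean ball raises a further question. The product of best-case and worst-case regret can be as small as $\widetilde O(dT)$ on the ball, but is $\Omega(d^2T)$ on our action set. It would be interesting to identify the geometric quantity that determines this product for a given set.

## A Omitted proofs

### A.1 The proof of Lemma 1

Let $M$ be the $q^2\times q^2$ indicator matrix of $\mathcal C$, with rows indexed by $w'=(\alpha,\beta)$ and columns by $w''=(\gamma,\delta)$. Each row and each column contains $q$ ones. Two distinct rows share exactly one column if their values of $\alpha$ differ, and none otherwise. Writing $J_k$ for the $k\times k$ all-ones matrix, we get
$$MM^\top=qI+J_{q^2}-I_q\otimes J_q .$$
The centered matrix $\widetilde M=M-J_{q^2}/q$ therefore satisfies $\widetilde M\widetilde M^\top=qI-I_q\otimes J_q\preceq qI$. Hence
$$|\mathbb E_{\nu_1}\Phi-\mathbb E_{\nu_0}\Phi|=q^{-3}|F^\top\widetilde MG|\le q^{-5/2}\|F\|_2\|G\|_2=q^{-1/2}(\mathbb E_{\nu_0}\Phi^2)^{1/2}.\qquad\blacksquare$$

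### A.2 The proof of Lemma 2

Since $\Delta\le2^{-9}$, the means in (2) stay in $[\frac14,\frac34]$ when $w$ is replaced by any $z\in[-25,25]^m$. Thus $p_z$ is a probability distribution for each such $z$. Let $\bar p$ be the average of $p_z$ over this box.

Fix $y$ and $w\in\{\pm1\}^m$, and let $\zeta$ be uniform on $[-24,24]^m$. Comparing densities gives
$$\mathbb E_\zeta\, p_{w+\zeta}(y)\le(25/24)^m\,\bar p(y)\le e^{m/24}\,\bar p(y). \tag{4}$$

With $y$ fixed, $p_z(y)$ is a product of at most $2n$ affine functions of $z$, each at least $1/4$. Moving from $w$ to $w+\zeta$ changes each factor by a random amount with mean zero and second moment
$$\Bigl(\frac{2\Delta}m\Bigr)^2\cdot\frac m2\cdot\frac{24^2}3=\frac{384\Delta^2}m .$$
For $x,x'\ge1/4$, Taylor's theorem gives $\log x'\ge\log x+(x'-x)/x-8(x'-x)^2$. Applying this to each factor,
$$\mathbb E_\zeta\log p_{w+\zeta}(y)\ge\log p_w(y)-\frac{6144\,n\Delta^2}m\ge\log p_w(y)-\frac m{24},$$
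where we used $n\Delta^2=2^{-18}m^2$.

Jensen's inequality and (4) now show that $p_w(y)\le e^{m/12}\bar p(y)$. Maximizing over $w$ and summing over $y$ gives the bound $e^{m/12}\le2^{m/8}=\sqrt q$. $\blacksquare$

### A.3 The proof of Lemma 4

Put $A=s\ell b\kappa/8$ and $n=\max\{n_0,(R_0/A)^2\}$. If $bn>T$, then $n>n_0$, and
$$R_0R_1\ge R_0^2>A^2T/b\ge s\ell^2b\kappa^2T/64 .$$
We may therefore assume that $N=bn/2$ is at most $T/2$. Use the priors and the gap $\epsilon$ associated with $n$. Let $N_i$ count the episodes in which the learner enters the risky branch of segment $i$.

*Step 1: some segment is rarely explored.* Let $\mathbb P_0$ be the law of the interaction when all block environments are drawn independently from $\nu_0$. By (H1), the event $G_0$ that all blocks are low has probability at least $1-dH\tau=15/16$.

The branches merge after each segment, so the regret is a sum of nonnegative contributions from the segments. On $G_0$, each entry into a risky branch costs at least $\ell\epsilon$ in conditional expectation. Hence $\ell\epsilon\sum_i\mathbb E_0[N_i\mathbf 1_{G_0}]\le R_0$. By averaging and Markov's inequality, some segment $i$ satisfies
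$$\mathbb P_0(N_i>N)\le\frac1{16}+\frac{R_0}{s\ell\epsilon N}=\frac1{16}+\frac{R_0}{4A\sqrt n}\le\frac5{16}.$$

*Step 2: its blocks are rarely played.* Let $E$ be the event that $N_i\le N$ and that no block of segment $i$ is played more than $n$ times. Draw in advance the copies that would be visited on the first $\lfloor N\rfloor$ entries into this branch. The count $X$ for a given block is binomial with mean at most $n/2$, so
$$\mathbb P(X>n)\le2^{-n}\,\mathbb E\,2^X\le2^{-n}e^{n/2}\le e^{-n/6}\le\tau .$$
A union bound over the at most $dH$ blocks gives $\mathbb P_0(E)\ge10/16$.

*Step 3: the learner misses a change in this segment.* Define $\mathbb P_1$ by drawing the blocks of segment $i$ from $\nu_1$ instead. Pass from $\mathbb P_0$ to $\mathbb P_1$ by changing one block's prior at a time.

For each change, consider a test with access to that block. The test simulates the learner and the rest of the MDP, and accepts exactly when $E$ occurs. If the simulation requests more than $n$ plays of the block, the test rejects immediately, because $E$ has failed. By (H2), each change alters the probability of $E$ by at most $\tau$. Thus $\mathbb P_1(E)\ge9/16$.

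Let $G_1$ be the event that all blocks outside segment $i$ are low. It has probability at least $15/16$, so $\mathbb P_1(E\cap G_1)\ge1/2$. On $G_1$ the environment has type 1, and each use of the safe branch of segment $i$ costs at least $\ell\epsilon$. Therefore
$$R_1\ge\ell\epsilon\,\mathbb E_1[(T-N_i)\mathbf 1_{G_1}]\ge\frac{\ell\epsilon T}4=\frac{\ell\kappa T}{4\sqrt n}.$$
Since $R_0+A\sqrt{n_0}\ge A\sqrt n$, we obtain $(R_0+A\sqrt{n_0})R_1\ge s\ell^2b\kappa^2T/32$, which implies the claim. $\blacksquare$

### A.4 The proof of Corollary 1

Part 1 follows from Theorem 2, because $\log(dHK)\le2\log K$.

For part 2, put $c_0=2^{-45}$. Since $d^2H\le\sqrt{dHT}$, Theorem 1 shows that every attainable $f$ satisfies
$$\bigl(f(1)+\sqrt{dHT}\bigr)f(D)\ge c_0\,dHTD\qquad\text{for }48\Lambda\le D\le H\log K. \tag{5}$$
Let $F=f(48\Lambda)\ge f(1)$. Taking $D=48\Lambda$ in (5) gives $F\ge\frac{c_0}2\sqrt{dHT}$, so the first factor in (5) is at most $3F/c_0$. Set $\eta=F/(dHT)$. By (5) and monotonicity, for all $D\ge48\Lambda$,
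$$f(D)\ge\max\Bigl\{\eta dHT,\ \frac{c_0^2}3\cdot\frac{\min\{D,H\log K\}}\eta\Bigr\}.$$
This is at least a universal constant times $f_\eta(D)$.

For part 3, the lower bound is (5) at $D=H\log K$. For the upper bound, let $\rho_0=(H\log K)^{(1-\alpha)/2}$ and $\eta=\rho_0/\sqrt{dHT}$. Since $\min\{1+D,H\log K\}\le\rho_0^2(1+D)^\alpha$, we have $f_\eta(D)\le2\rho_0\sqrt{dHT}(1+D)^\alpha$. $\blacksquare$

### A.5 The proof of Corollary 2

Take $H=3$, $s=\ell=b=1$ and $m=4\lfloor(d-2)/4\rfloor$, which is at least $16\Lambda$ for large $d$. The dynamics are deterministic, so an episode amounts to choosing either the safe branch or some $u\in\mathcal C$. Represent these choices by $a_0=(1,1,0)/\sqrt2$ and $(1,0,u/\sqrt m)/\sqrt2$. The mean rewards are linear with parameter $\sqrt2\,(\frac12,\ v-\frac12,\ \Delta w/\sqrt m)$, whose norm is at most one. Part 1 now follows from Lemmas 3 and 4.

For part 2, take $n=2^{-30}m^2/\epsilon^2\ge m^2$. If an estimator used at most $n$ pulls, comparing its output with $v$ would give a test with advantage at least $1/3-\tau>\tau$. This contradicts (H2). $\blacksquare$

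## B The matching upper bound

To prove Theorem 2, we use O-REPS [27] with an optimistic bonus [2], a second-order correction as in [4], and an optimal design as in [3]. The truncation uses the coverability of linear MDPs [25]. We work in the span of each layer's features, whose dimension $d_h$ is at most $d$.

**The reference measure.** For $h\ge2$, choose state-action pairs $z_1,\dots,z_{d_{h-1}}$ in layer $h-1$ whose features have the largest absolute determinant. By Cramer's rule, every feature vector in that layer is a combination of these with coefficients in $[-1,1]$ (see [1]). Hence $P(x|z)\le\sum_iP(x|z_i)$ for every pair $z$ in the layer. Define
$$\chi_h(x,a)=\frac{1}{Kd_{h-1}}\sum_iP(x|z_i),\qquad \chi_1=\mu_{0,1},\qquad \bar\mu=\Bigl(1-\frac1H\Bigr)\mu_0+\frac1H\chi .$$
Every $\mu^*\in\mathcal U$ satisfies $\mu^*\le dK\chi$. Also $-H\log(1-1/H)\le2$. Therefore
$$D(\mu^*\|\bar\mu)\le\min\{2+D(\mu^*\|\mu_0),\ H\log(dHK)\}. \tag{6}$$

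**The algorithm.** By the Kiefer–Wolfowitz theorem [13], there is a distribution on $\mathcal X_h\times\mathcal A$ whose second-moment matrix $G_h$ satisfies $\|\varphi(x,a)\|^2_{G_h^{-1}}\le d$ throughout the layer.

Let $\Pi(\mu')$ minimize $D(\cdot\|\mu')$ over $\mathcal U$, and start from $\mu_1=\Pi(\bar\mu)$. In episode $t$, follow the policy with occupancy measure $\mu_t$. With $\Sigma_{t,h}=\mathbb E_{\mu_{t,h}}[\varphi\varphi^\top]$ and $S_{t,h}=\Sigma_{t,h}+\eta^2dG_h$, define the following functions on layer $h$:
$$\hat r_{t,h}=\varphi^\top S_{t,h}^{-1}\varphi(X_{t,h},A_{t,h})\,r_{t,h}(X_{t,h},A_{t,h}),\qquad \beta_{t,h}=\|\varphi\|^2_{S_{t,h}^{-1}},$$
$$g_{t,h}=\hat r_{t,h}-\frac\eta2\hat r_{t,h}^2+\eta\beta_{t,h}.$$
Put $Z_{t,h}=\langle\mu_{t,h},e^{\eta g_{t,h}}\rangle$, and update
$$\mu_{t+1}=\Pi\bigl((\mu_{t,h}e^{\eta g_{t,h}}/Z_{t,h})_{h\le H}\bigr).$$

**The regret.** The Pythagorean inequality [7] gives $D(\mu^*\|\Pi(\mu'))\le D(\mu^*\|\mu')$ for all $\mu^*\in\mathcal U$. Applying it to each update and telescoping,
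$$\sum_{t,h}\langle\mu^*_h,g_{t,h}\rangle\le\frac{D(\mu^*\|\bar\mu)}\eta+\frac1\eta\sum_{t,h}\log Z_{t,h}. \tag{7}$$

Fix $t,h$, drop these indices, and let $\mathbb E_t$ condition on the past and on the current reward functions. The definitions give
$$\eta^2\beta\le1,\qquad\langle\mu,\beta\rangle=\operatorname{tr}(\Sigma S^{-1})\le d,\qquad \mathbb E_t\hat r^2\le\varphi^\top S^{-1}\Sigma S^{-1}\varphi\le\beta .$$
Since $S\succeq\eta^2dG$ and $\theta^\top G\theta\le1$, Cauchy–Schwarz bounds the bias:
$$|\mathbb E_t\hat r-r|=\eta^2d\,|\varphi^\top S^{-1}G\theta|\le\eta\sqrt{d\beta}\le\frac\eta2(\beta+d).$$
It follows that $\mathbb E_tg\ge r-\eta d/2$ pointwise.

For every real $z$, we have $e^{z-z^2/2}\le\min\{\sqrt e,\ 1+z+z^2\}$. The second bound follows from $e^z\le1+z+z^2$ when $z\le1$, and from the first bound when $z>1$. For $y\in[0,1]$, we also have $\sqrt e\,(e^y-1)\le3y$. Thus
$$e^{z-z^2/2+y}\le1+z+z^2+3y .$$
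Take $z=\eta\hat r$ and $y=\eta^2\beta$, and use $\log Z\le Z-1$, to get
$$\frac1\eta\,\mathbb E_t\log Z\le\mathbb E_t\langle\mu,\ \hat r+\eta\hat r^2+3\eta\beta\rangle\le\langle\mu,r\rangle+5\eta d .$$
Taking expectations in (7) yields $\mathfrak R_T(\mu^*)\le D(\mu^*\|\bar\mu)/\eta+\frac{11}2\eta dHT$. Together with (6), this proves Theorem 2. $\blacksquare$

## C A block with two actions

We prove Theorem 3 by using a parity constraint in place of the incidence relation. Let $m=\Lambda$ and $\mathcal A=\{\pm1\}$.

**The parity block.** The block has $m$ layers, and its state is the product of the actions taken so far. For $i<m$, let $u_i$ be the action in layer $i$. Let $u_m$ be the state in layer $m$. The learner can thus produce exactly the strings with $\prod_iu_i=1$.

Given $n\ge6m$, set $\Delta=1/(8\sqrt n)$. For $w\in\{\pm1\}^m$, the reward in layer $i$ is $(1+u_i\xi_i)/2$, where the $\xi_i$ are independent signs with means $2\Delta w_i$. Let $\nu_1$ be uniform on $\{\prod_iw_i=1\}$, and let $\nu_0$ be uniform on its complement. The value is $m/2+m\Delta$ under $\nu_1$ and $m/2+(m-2)\Delta$ under $\nu_0$. So (H1) holds with $\epsilon=\Delta$ and $v=m/2+(m-1)\Delta$.

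Any test with at most $n$ plays can be simulated from $\lfloor n\rfloor$ samples of each $\xi_i$. Let $P_\pm$ be the law of these samples when $w_i=\pm1$. The relative entropy per sample is at most $4\Delta^2/(\frac14-\Delta^2)\le32\Delta^2$, so Pinsker's inequality gives $\mathrm{TV}(P_+,P_-)\le1/2$. The laws of all the samples under $\nu_1$ and $\nu_0$ differ by the signed measure
$$2^{1-m}\sum_w\Bigl(\prod_iw_i\Bigr)\bigotimes_iP_{w_i}=2^{1-m}(P_+-P_-)^{\otimes m}.$$
Their total variation distance is therefore $\mathrm{TV}(P_+,P_-)^m\le2^{-m}\le\tau$. Since also $e^{-m}\le\tau$, the block is $(1/8,6m)$-hard.

**The MDP.** Each gate has $m$ layers, and its state records whether all its actions so far were $+1$. The risky branch is entered if all $m$ actions are $+1$. Under the uniform policy this has probability $p=2^{-m}$. Take
$$\ell=\Bigl\lfloor\frac D{3m^2}\Bigr\rfloor,\qquad b=\Bigl\lfloor\frac{d-2}4\Bigr\rfloor,\qquad s=\Bigl\lfloor\frac{H-1}{(\ell+1)m}\Bigr\rfloor .$$
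All three are positive, and they satisfy $\ell\ge D/(6m^2)$, $b\ge d/9$ and $H/(6m)\le s\ell\le H/m$. Each layer has at most $4b+2\le d$ state-action pairs, so indicator features satisfy Assumption 1.

In a type 0 environment, consider the policy that is uniform everywhere, except that it plays $-1$ when $+1$ would enter a risky branch. This policy is optimal. Each layer contributes at most $2p\le1/H$ to its relative entropy, so $D^*\le1$.

In a type 1 environment, use instead an optimal deterministic policy in the high segment. In these $(\ell+1)m$ layers, the density with respect to $\mu_0$ is at most $4/p\le e^m$. Hence $D^*\le1+(\ell+1)m^2\le3\ell m^2\le D$.

Finally, $bn_0=6bm\le dH\le T$ and $s\ell b\kappa\sqrt{n_0}\le dH$. Lemma 4 gives
$$\bigl(R(1)+dH\bigr)R(D)\ \ge\ \frac T{4096}\cdot\frac H{6m}\cdot\frac D{6m^2}\cdot\frac d9\ \ge\ 2^{-21}\,\frac{dHTD}{\Lambda^3}.\qquad\blacksquare$$
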